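# THE BEST ASYMPTOTIC RATE OF ALGORITHMS MADE MONOTONIC BY A CURVATURE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the Hessian of a log-likelihood $l$ is continuous and bounded below by a known negative definite matrix $B$. Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $B^{-1}\nabla^2l$ at a nondegenerate maximum. The lower-bound algorithm of Böhning and Lindsay never visits a point worse than the preceding one, and its rate of convergence to such a maximum is $1-\lambda$. We keep this guarantee, still using only scores, and reduce the asymptotic rate to $\max(0,1-2\Lambda)$. No deterministic algorithm with the same guarantee has a better rate, unless it lands exactly on the maximum. If the Hessian is available and locally Lipschitz and $\Lambda>1/2$, we obtain quadratic convergence. If $l$ is known to be concave and has at least two parameters, a second algorithm is multi-step superlinear for every $\Lambda$.

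*Key words and phrases:* Maximum likelihood, lower-bound algorithm, monotonicity, rate of convergence, Newton-Raphson algorithm.

## 1. Introduction and overview

Consider the problem of maximizing a log-likelihood $l$ over $\mathbb R^p$, given a symmetric negative definite matrix $B$ such that

$$(1.1)\qquad \nabla^2l(\pi)\ge B\quad\text{for all }\pi .$$

Böhning and Lindsay (1988) call such likelihoods *Type I\**. Their lower-bound (LB) algorithm moves from $\pi$ to $\pi-B^{-1}\nabla l(\pi)$. Their main theorem says that every step increases $l$, that the scores tend to zero when $l$ is bounded above, and that convergence to a nondegenerate maximum $\hat\pi$ is linear. The rate is $1-\lambda$, where $\lambda$ and $\Lambda$ denote the least and greatest eigenvalues of $B^{-1}\nabla^2l(\hat\pi)$.

The monotonicity here is of a strong kind. It follows from (1.1) before the step is taken, so no point is ever tried and then rejected. We call algorithms with this property *safe*, and ask how fast a safe algorithm can be.

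The best earlier answer known to us is over-relaxation (de Leeuw and Heiser (1980); see also Salakhutdinov and Roweis (2003) and Yu (2012)). The LB step remains safe when multiplied by any factor in $[0,2]$. On a quadratic, however, such a step multiplies the slowest component of the error by at least $1-2\lambda$. The least eigenvalue still governs the rate.

Other accelerations either give up safety or assume more than (1.1).

- Long-step and momentum methods allow the objective to deteriorate (Altschuler and Parrilo (2025), Van Scoy *et al.* (2018)).
- Safeguarded extrapolation and quasi-Newton methods test trial points and discard the bad ones (Varadhan and Roland (2008), Beck and Teboulle (2009), Zhou *et al.* (2011)).
- Regularized and damped Newton steps are monotonic without trials when a bound on third derivatives is known (Nesterov and Polyak (2006), Sun and Tran-Dinh (2019)).
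- Sharper minorants exploit the form of a particular model (Jaakkola and Jordan (2000), de Leeuw and Lange (2009)).

We show that under (1.1) alone the best safe rate is

$$(1.2)\qquad \max(0,\,1-2\Lambda).$$

It depends on the *greatest* eigenvalue. In particular, the rate is zero as soon as $B$ is within a factor of two of the true curvature in a single direction, however crude it is in the others. The method is to leave part of the error in the direction where the bound is good. The gain that is certain in that direction then pays for long moves in the other directions.

Several ingredients have precedents. That any increase of a minorant suffices for monotonicity is the generalized EM principle of Dempster *et al.* (1977). Alignment with an eigenvector is used in gradient methods for quadratics by Raydan and Svaiter (2002) and De Asmundis *et al.* (2013). In continuous time, Lelièvre *et al.* (2013) show that a fixed skew drift along level sets can replace the least eigenvalue by the mean eigenvalue. The reuse of an approximate Hessian for many steps goes back to Shamanskii (1967).

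Our results concern asymptotic rates within the safe class. We do not claim an advantage over Newton-Raphson when trial points are permitted.

Section 3 shows that (1.2) cannot be bettered. Section 4 contains the main theorem, which attains it, and Section 5 gives examples. Section 6 shows that the limit disappears when $l$ is also known to be concave and $p\ge2$.

## 2. Notations and definitions

All likelihoods are twice continuously differentiable on $\mathbb R^p$. We use $(-B)^{1/2}\pi$ as the parameter, so that **from now on $B=-I$**. Norms are Euclidean in these coordinates.

With $g=\nabla l(\pi)$, Taylor's formula and (1.1) give

$$(2.1)\qquad l(\pi+s)-l(\pi)\ \ge\ Q_\pi(s):=g^Ts-\|s\|^2/2 .$$

A step $s$ is *certified* if $Q_\pi(s)\ge0$. The certified steps form the ball $\|s-g\|\le\|g\|$, so they satisfy $\|s\|\le2\|g\|$. The LB step is the centre $s=g$, where $Q_\pi=\|g\|^2/2$.

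A stationary point $\hat\pi$ is a *regular maximum* if $J=-\nabla^2l(\hat\pi)$ is positive definite. The extreme eigenvalues of $J$ are then $0<\lambda\le\Lambda\le1$. In terms of the error $e=\hat\pi-\pi$,

$$(2.2)\qquad \nabla l(\pi)=Je+o(\|e\|),\qquad l(\hat\pi)-l(\pi)=e^TJe/2+o(\|e\|^2).$$

For a sequence $(\pi_k)$ we write $g_k$ and $e_k$ for the scores and errors.

An *algorithm* is a deterministic rule in which $\pi_{k+1}$ depends on $l$ only through its behavior in arbitrarily small neighborhoods of $\pi_1,\dots,\pi_k$. It may use values and derivatives at all these points, but every point consulted counts as a member of the sequence. It is *safe* for a class of likelihoods if $l(\pi_{k+1})\ge l(\pi_k)$ for every $k$ and every $l$ in the class.

Our algorithms stop if a score vanishes. Statements about limits refer to runs that do not stop.

## 3. Convergence and certified steps

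*Example A.* Let $l$ be quadratic with $J=\mathrm{diag}(3/4,\,1/100)$. The LB rate is $.99$, and over-relaxation can at best make it $.98$. The Newton-Raphson step is $s=e$, and for $e=(a,b)^T$ we have

$$Q_\pi(e)=.25a^2-.49b^2 .$$

So the full Newton-Raphson step is certified throughout the cone $|b|\le5|a|/7$. The LB algorithm removes $a$ quickly and leaves this cone. A better algorithm should enter the cone and stay there.

No such cone exists when $\Lambda<1/2$. We first show that neither memory nor higher derivatives can make up for its absence.

### 3.1 *Safe steps are certified*

**LEMMA 3.1.** *Let an algorithm that is safe for Type I\* likelihoods be applied to one of them. For each $k$ there is an $i\le k$ with*

$$(3.1)\qquad l(\pi_i)+Q_{\pi_i}(\pi_{k+1}-\pi_i)\ \ge\ l(\pi_k).$$

*In particular, the step from $\pi_i$ to $\pi_{k+1}$ is certified.*

**PROOF.** Place the origin at $\pi_{k+1}$. The function $P(w)=l(w)+\|w\|^2/2$ has Hessian $H=H(w)\ge0$. Put

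$$b(w)=P(w)-w^T\nabla P(w)=l(w)+Q_w(-w),$$

so that $\nabla b=-Hw$.

If (3.1) fails for all $i$, choose $c$ with $\max_{i\le k}b(\pi_i)<c<l(\pi_k)$. Let $\psi$ be a smooth, positive, nonincreasing function equal to 1 on $(-\infty,c]$, and let $\Psi$ be its primitive with $\Psi(y)=y$ for $y\le c$. By letting $\psi$ fall quickly enough, we arrange that $\Psi(l(0))<l(\pi_k)$.

Define $\Phi(w)=\psi(b(w))\,w$. Along a ray from the origin $b$ is nonincreasing, so $\Phi$ maps the ray bijectively onto itself. Its Jacobian is $D\Phi=\psi I-\psi'ww^TH$, with determinant $\psi^{p-1}(\psi-\psi'w^THw)>0$. Hence $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^p$, and we may define $\tilde P$ by

$$\tilde P(\Phi(w))=\Psi(b(w))+\Phi(w)^T\nabla P(w).$$

On differentiating, the terms $\psi\nabla b$ and $H\Phi$ cancel, leaving $\nabla\tilde P(\Phi(w))=\nabla P(w)$. Thus $\tilde P$ is $C^2$, and

$$D\Phi^T\,\nabla^2\tilde P\,D\Phi=D\Phi^TH=\psi H-\psi'(Hw)(Hw)^T\ge0 .$$

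Therefore $\tilde l(w)=\tilde P(w)-\|w\|^2/2$ is of Type I\*.

This function equals $l$ on the open set $\{b<c\}$, which contains $\pi_1,\dots,\pi_k$. The algorithm consequently produces the same $\pi_1,\dots,\pi_{k+1}$ for $\tilde l$. But

$$\tilde l(\pi_{k+1})=\Psi(l(0))<l(\pi_k)=\tilde l(\pi_k),$$

contrary to safety. The last assertion follows from $l(\pi_k)\ge l(\pi_i)$. □

### 3.2 *A limit on the rate*

**THEOREM 3.1.** *Let an algorithm be safe for Type I\* likelihoods. Suppose that, on one of them, it converges to a regular maximum with $\Lambda<1/2$ without ever reaching it. Then*

$$\liminf_{k\to\infty}\|e_k\|^{1/k}\ge1-2\Lambda .$$

**PROOF.** Let $i(k)$ be an index satisfying (3.1). If a fixed $i$ occurred infinitely often, passage to the limit would give $l(\pi_i)+Q_{\pi_i}(e_i)\ge l(\hat\pi)$. However,

$$l(\hat\pi)-l(\pi_i)-Q_{\pi_i}(e_i)=\int_0^1(1-\alpha)\,e_i^T[I+\nabla^2l(\pi_i+\alpha e_i)]e_i\,d\alpha>0,$$

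because the matrix in brackets is nonnegative definite, and positive definite for $\alpha$ near 1. Hence $i(k)\to\infty$.

Fix $0<\theta<1-2\Lambda$. By Lemma 3.1 and (2.2), for large $k$,

$$\|e_{k+1}\|\ge\|e_{i(k)}\|-2\|g_{i(k)}\|\ge\theta\|e_{i(k)}\|.$$

So the positive number $\min_{i\le k}\|e_i\|$ is eventually multiplied by at least $\theta$ at each step. □

## 4. The steered lower-bound algorithm

### 4.1 *The steering direction*

Let $g=\nabla l(\pi)\ne0$, and let $A$ be a symmetric positive definite approximation to $-\nabla^2l(\pi)$. Write $n=A^{-1}g$ for the corresponding Newton step. Let $L$ be the greatest eigenvalue of $A$, and $v$ a unit eigenvector for it with $v^Tn\ge0$. Define

$$(4.1)\qquad t=\frac{n^TAn}{\|n\|^2},\qquad \eta=\frac{t^{3/2}(L-t)^{1/2}}{4L},\qquad d=n+\eta\|n\|v .$$

A *steered step* has the form $s=n-\tau d$. In the quadratic model it changes the error from $n$ to $\tau d$, turning it towards $v$.

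**LEMMA 4.1.**

(a) *We have $\eta\le t/8$, $\|n\|\le\|d\|\le(1+\eta)\|n\|$ and*

$$L-\frac{d^TAd}{\|d\|^2}\le\frac{L-t}{1+\eta^2}.$$

(b) *With $a=v^Tn/\|n\|$,*

$$(4.2)\qquad \frac{Q_\pi(n-\tau d)}{\|n\|^2}=(1-\tau)t-\frac{(1-\tau)^2}{2}-\tau\eta a(L-1+\tau)-\frac{\tau^2\eta^2}{2}.$$

*If $t\le2$, this is at least $t^2/9$ at $\tau=1-t/2$.*

**PROOF.** The bound on $\eta$ follows from $t(L-t)\le L^2/4$. Next, $\|d\|^2=(1+2\eta a+\eta^2)\|n\|^2$ with $0\le a\le1$, and $(LI-A)v=0$ gives $d^T(LI-A)d=(L-t)\|n\|^2$. This proves (a).

Formula (4.2) follows by expansion, using $g^Tn=t\|n\|^2$ and $g^Tv=La\|n\|$. Since $La^2\le t$, we have $\eta aL\le t^2/4$. At $\tau=1-t/2$ the right side of (4.2) is therefore at least $(3/8-1/4-1/128)t^2\ge t^2/9$. □

### 4.2 *Curvature from scores*

The matrix $A$ can be obtained safely from $p$ extra scores. A *probe of size* $h\in(0,1]$ starts at a point $x^0$ with score $g\ne0$. Choose an orthonormal basis $w_1,\dots,w_p$ with $w_i^Tg=\|g\|/\sqrt p$ for all $i$, and put

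$$\alpha_i=h\,w_i^T\nabla l(x^{i-1}),\qquad x^i=x^{i-1}+\alpha_iw_i,\qquad i=1,\dots,p .$$

The output is the symmetric part of the matrix $C$ defined by

$$Cw_i=[\nabla l(x^{i-1})-\nabla l(x^i)]/\alpha_i .$$

If some $\alpha_i$ is zero, the output is $I$.

**LEMMA 4.2.** *Every nonzero step of a probe increases $l$. If $x^0$ tends to a regular maximum $\hat\pi$ and $h\to0$, then $\|x^i-x^0\|=O(h\|g\|)$ and the output tends to $J$. If the Hessian is Lipschitz near $\hat\pi$, the output is $J+O(\|x^0-\hat\pi\|)$.*

**PROOF.** The $i$-th step has $Q=\alpha_i^2(1/h-1/2)$, which proves the first claim.

On a ball about $\hat\pi$ we have $0\le-\nabla^2l\le I$, so the score is 1-Lipschitz there. Induction gives $\|\nabla l(x^i)-g\|\le((1+h)^i-1)\|g\|$. This bounds the displacement and shows that no $\alpha_i$ vanishes when $h$ is small. Finally, $Cw_i$ is the average of $-\nabla^2l$ over the $i$-th step, applied to $w_i$. The claims about the output follow. □

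### 4.3 *The algorithm and its rate*

The *steered lower-bound* (SLB) algorithm has two versions. Version S uses scores only, and version H also uses Hessians. Neither evaluates $l$. Iteration $j=1,2,\dots$ is as follows.

*Step 1.* Put $\gamma_j=\min\{1,\ j\|g_j\|^2/\|g_1\|^2\}$.

- In version S, let $A_j$ be the output of the latest probe, with $A_1=I$, and put $\omega_j=1/j$.
- In version H, let $A_j=-\nabla^2l(\pi_j)$ and $\omega_j=\min\{1/j,\ K_j\|g_j\|\}$, with $K_1=1$.

*Step 2.* If $A_j$ is positive definite, form $n_j$ and $d_j$ by (4.1), and solve a quadratic equation to find the interval

$$T_j=\{\tau:\ Q_{\pi_j}(n_j-\tau d_j)\ge\gamma_j\|g_j\|^2/2\}.$$

Take the step $s_j=n_j-\tau_jd_j$, where $\tau_j$ is the point of $T_j$ nearest to $\omega_j$. If $A_j$ is not positive definite or $T_j$ is empty, take the LB step $s_j=g_j$.

*Step 3.* In version S, if $j$ is a power of 2, follow the step by a probe of size $1/j^2$. In version H, put $K_{j+1}=K_j$ if Step 2 used $\tau_j=\omega_j$, and $K_{j+1}=K_j+1$ otherwise. The point reached is $\pi_{j+1}$.

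The target $\omega_j$ is positive on purpose. After a full Newton step the remaining error could point anywhere, whereas stopping just short preserves its direction.

In $j$ iterations version S uses $j+O(p\log j)$ scores and $O(\log j)$ matrix decompositions. Its remaining work is $O(p^2)$ per iteration, as for the LB algorithm.

**THEOREM 4.1.** *Let $l$ be of Type I\*. From any starting value, both versions of the SLB algorithm have the following properties.*

(a) Monotonicity: *every nonzero step, including those within probes, strictly increases $l$.*

(b) Guaranteed convergence: *if $G=\sup l-l(\pi_1)$ is finite, then $g_j\to0$ and $\min_{i\le j}\|g_i\|^2\le4G/j$.*

(c) Rate of convergence: *suppose $\pi_j$ converges to a regular maximum. If $\Lambda<1/2$, then $\|e_{j+1}\|/\|e_j\|\to1-2\Lambda$. If $\Lambda\ge1/2$, then $\|e_j\|^{1/j}\to0$.*

(d) Superlinear convergence: *suppose in addition that the Hessian is Lipschitz near $\hat\pi$. If $\Lambda\ge1/2$, then $\|e_{j+1}\|/\|e_j\|\to0$. If $\Lambda>1/2$, version H satisfies $\|e_{j+1}\|=O(\|e_j\|^2)$.*

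The algorithm is not told $\lambda$, $\Lambda$ or the Lipschitz constant. Probes make up a vanishing fraction of all evaluations, so counting them does not alter the limit of the $j$-th roots. Part (c) thus meets the bound of Theorem 3.1.

**PROOF.** Step 2 always gains at least $\gamma_j\|g_j\|^2/2$. Together with Lemma 4.2 this proves (a).

It also gives $\sum\gamma_j\|g_j\|^2\le2G$. As $\gamma_j\ge\min\{1,\|g_j\|^2/\|g_1\|^2\}$, the scores tend to zero. Let $q=\min_{i\le j}\|g_i\|^2$. If $jq\le\|g_1\|^2$, then $q\le2G/j$. Otherwise $\gamma_i\ge i/j$ for $i\le j$, whence $q(j+1)/2\le2G$. This proves (b).

For (c), all indices are taken to be large. By Lemma 4.2, or by continuity of the Hessian, $A_j\to J$. Hence

$$L_j\to\Lambda,\qquad \lambda/2\le t_j\le L_j\le4/3,\qquad n_j=e_j+o(\|e_j\|),$$

and it suffices to study $\|n_j\|$.

*The steps are eventually steered.* By (2.2), $\Delta_j=l(\hat\pi)-l(\pi_j)$ is of the same order as $\|g_j\|^2$. So $\Delta_j-\Delta_{j+1}\ge c\,\Delta_j\min(1,j\Delta_j)$ for some $c>0$, and

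$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge c\min(1/\Delta_j,\ j)\to\infty .$$

Therefore $j\Delta_j\to0$ and $\gamma_j\to0$. Since $\|g_j\|\le L_j\|n_j\|$, Lemma 4.1(b) shows that $T_j$ contains the point $1-t_j/2\ge1/3\ge\omega_j$. Writing $\tau_j^-$ for the left endpoint of $T_j$, we obtain

$$(4.3)\qquad \tau_j=\max(\omega_j,\tau_j^-)\in(0,1).$$

*The error recursion.* Apart from a probe, which moves the point by $O(\|e_j\|/j^2)$, we have $e_{j+1}=e_j-n_j+\tau_jd_j$. Thus there are positive $\varepsilon_j\to0$ with

$$(4.4)\qquad \|n_{j+1}-\tau_jd_j\|\le\varepsilon_j\|n_j\|,\qquad \frac{\|n_{j+1}\|}{\|n_j\|}\le2\tau_j+\varepsilon_j\le3 .$$

Put $D_j=L_j-t_j$. The unit vectors along $n_{j+1}$ and $d_j$ differ by at most $2\varepsilon_j/\tau_j$. Also $\eta_j^2\ge\kappa D_j$ for a constant $\kappa>0$. Lemma 4.1(a) therefore yields

$$D_{j+1}\le\frac{D_j}{1+\kappa D_j}+\xi_j,\qquad \xi_j=\frac{6\varepsilon_j}{\tau_j}+2\|A_{j+1}-A_j\| .$$

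On $[0,\infty)$ the map $D\mapsto D/(1+\kappa D)$ is increasing and 1-Lipschitz, and its $m$-th iterate is at most $1/(\kappa m)$. Consequently

$$(4.5)\qquad D_{j+m}\le\frac1{\kappa m}+\sum_{i=j}^{j+m-1}\xi_i .$$

In particular, $D_j\to0$ whenever $\varepsilon_j/\tau_j\to0$.

*The endpoint.* As $j\to\infty$ and $D_j\to0$, we have $t_j\to\Lambda$, $\eta_j\to0$ and $\gamma_j\to0$. By (4.2), the quadratic that defines $T_j$, divided by $\|n_j\|^2$, then tends coefficientwise to $(1-\tau)\Lambda-(1-\tau)^2/2$. This has the simple roots $1-2\Lambda$ and $1$. So for each $\epsilon>0$ there is a $\delta>0$ such that, for large $j$,

$$(4.6)\qquad D_j\le\delta\quad\text{implies}\quad|\tau_j^--(1-2\Lambda)|\le\epsilon .$$

*The case $\Lambda<1/2$.* Since $\|s_j\|\le2\|g_j\|$,

$$\tau_j\|d_j\|=\|n_j-s_j\|\ge(1-2L_j)\|n_j\|.$$

Thus $\tau_j$ is bounded away from zero, and so $D_j\to0$. It follows that $\tau_j\to1-2\Lambda$ and $\|d_j\|/\|n_j\|\to1$. The first inequality in (4.4) gives the stated limit.

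*The case $\Lambda\ge1/2$.* Fix $\epsilon>0$, take $\delta$ from (4.6), and choose $m\ge2/(\kappa\delta)$. We claim that for large $j$,

$$(4.7)\qquad \|n_{j+2m}\|\le(9\epsilon)^m\|n_j\| .$$

If $\tau_i\le\varepsilon_i^{1/2}$ for some $i$ in the block $j\le i<j+2m$, then by (4.4) one of the $2m$ ratios is $o(1)$ and the others are at most 3. This gives (4.7).

Otherwise all $\xi_i$ in the block are $o(1)$, and (4.5) gives $D_i\le\delta$ for the last $m$ indices. For these, $\tau_i\le\epsilon$ by (4.3) and (4.6), so the ratio in (4.4) is at most $3\epsilon$. Again (4.7) holds.

Hence $\limsup\|n_j\|^{1/j}\le3\epsilon^{1/2}$. As $\epsilon$ is arbitrary, (c) is proved.

For (d), note that by (c) the errors decay faster than any power of $j$.

In version S, $A_j$ comes from a probe at an iteration $j'\ge j/2$. Lemma 4.2 gives $\|A_j-J\|=O(\|e_{j'}\|)=o(j^{-2})$, so we may take $\varepsilon_j=O(j^{-2})$. As $\tau_j\ge1/j$, we get $D_j\to0$. Then $\tau_j\to0$ by (4.3) and (4.6), and (4.4) gives superlinear convergence.

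In version H, $n_j=e_j+O(\|e_j\|^2)$, so we may take $\varepsilon_j=O(\|g_j\|)$. Since $K_j\le j$, eventually $\omega_j=K_j\|g_j\|$, and then $\varepsilon_j/\tau_j=O(1/K_j)$. There are two possibilities.

- If $K_j$ is bounded, then eventually $\tau_j=\omega_j=O(\|e_j\|)$, and (4.4) gives quadratic convergence.
- If $K_j\to\infty$, then $D_j\to0$, $\tau_j^-\to1-2\Lambda$ and $\tau_j\to0$, so convergence is superlinear.

The second possibility cannot occur when $\Lambda>1/2$. For then $\tau_j^-$ is eventually negative, so $\tau_j=\omega_j$ and $K_j$ stops growing. □

### 4.4 *The length of the transient*

The least eigenvalue no longer affects the rate, but it does affect how soon that rate sets in. On a quadratic, a delay of order $1/\lambda$ is unavoidable, and steering takes a number of steps of the same order.

**PROPOSITION 4.1.** *Let $l$ be a Type I\* quadratic with a regular maximum.*

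(a) *If $e_1$ is an eigenvector for $\lambda$, every algorithm safe for Type I\* likelihoods needs at least $(1-\lambda)/(4\lambda)$ steps to halve the error.*

(b) *Let $0<\delta<1$. In a run of consecutive steered steps with $A=J$, the same $\pm v$ and $\tau\neq0$, at most $46/\lambda+12/(\Lambda\sqrt\delta)+1$ steps begin with $t<(1-\delta)\Lambda$.*

**PROOF.** (a) Put $w=e_1/\|e_1\|$. By Lemma 3.1, a chain of at most $k$ certified steps joins $\pi_1$ to $\pi_{k+1}$. A certified step $s$ gains at least $s^T(I-J)s/2\ge(1-\lambda)(w^Ts)^2/2$, and the total gain is at most $\lambda\|e_1\|^2/2$. By the Cauchy-Schwarz inequality,

$$(1-\lambda)\,[w^T(\pi_{k+1}-\pi_1)]^2\le k\lambda\|e_1\|^2 .$$

Halving the error requires the bracket to be at least $\|e_1\|/2$.

(b) Let $u$ be the component of $e$ orthogonal to $v$. If $u=0$, then $t=\Lambda$ throughout. Otherwise $\mu=u^TJu/\|u\|^2$ is constant during the run. The ratio $\rho=|v^Te|/\|u\|$ satisfies

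$$t=\frac{\Lambda\rho^2+\mu}{1+\rho^2},\qquad \rho_{\rm new}=\rho+\frac{t^{3/2}(\Lambda-\mu)^{1/2}}{4\Lambda}.$$

Put $z=\Lambda^{1/2}\rho+\mu^{1/2}$. While $t<\Lambda/2$, we have $\rho<1$, $\mu<\Lambda/2$ and $z^2\le4t<2$. Thus $z_{\rm new}\ge z+z^3/46$, and $z^{-2}$ falls by at least $1/46$. Initially $z^{-2}\le1/\lambda$, so there are at most $46/\lambda$ such steps.

While $\Lambda/2\le t<(1-\delta)\Lambda$, we have $\rho^2<(\Lambda-\mu)/(\delta\Lambda)$, and each step adds at least $[\Lambda(\Lambda-\mu)]^{1/2}/12$ to $\rho$. This gives the remaining terms. □

## 5. Applications

In this section we return to the original coordinates.

### 5.1 *Logistic regression*

Suppose the design matrix $X$ has full column rank and the maximum likelihood estimate exists. Böhning and Lindsay's bound is $B=-X^TX/4$. The likelihood is strictly concave with bounded level sets, so Theorem 4.1(b) gives convergence to $\hat\pi$ from every starting value. If $\hat\mu_i$ are the fitted probabilities, then $\lambda$ and $\Lambda$ are the minimum and maximum over $h\ne0$ of

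$$\frac{\sum_i4\hat\mu_i(1-\hat\mu_i)(x_i^Th)^2}{\sum_i(x_i^Th)^2}.$$

One indicator covariate for a group with rare responses makes $\lambda$ small, and slows the LB algorithm and all its safe relaxations.

By contrast, in a model with an intercept, $\Lambda$ is at least four times the average of $\hat\mu_i(1-\hat\mu_i)$. If that average exceeds $1/8$, version S converges superlinearly and version H quadratically, whatever the value of $\lambda$.

### 5.2 *Regression with Student errors*

For linear regression with unit scale and $\nu$ degrees of freedom, an observation with residual $r$ contributes $-\tfrac12(\nu+1)\log(1+r^2/\nu)$. The second derivative of this function is at least $-(\nu+1)/\nu$. So for $X$ of full column rank, (1.1) holds with $B=-(\nu+1)X^TX/\nu$.

This likelihood is bounded above but is not concave. Parts (a) and (b) of Theorem 4.1 hold from every start, and the rate at any regular maximum to which the algorithm converges is (1.2).

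## 6. Monotonic algorithms in concave models

The bound of Böhning and Lindsay for Cox's partial likelihood can be crude in every direction, so that $\Lambda<1/2$. That likelihood is concave, however, and the function $\tilde l$ in Lemma 3.1 need not be. An algorithm required to be safe only for concave Type I\* likelihoods may therefore escape Theorem 3.1.

The idea is to hold the LB point in reserve and walk around the Newton point, gaining very little on the way. On reaching the side opposite the reserve, concavity guarantees that the jump to the Newton point is monotonic.

### 6.1 *The reserve algorithm*

Let $p\ge2$ and start with $N=1$. Cycle $\nu=1,2,\dots$ has three steps. If a cycle fails, $N$ is doubled and the next cycle begins at the current point.

*Step 1.* Take an LB step followed by a probe of size $1/\nu$. Let $x_0$ be the point reached, $g_0$ its score and $A$ the output. The cycle fails if $A$ is singular. Otherwise put

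$$\bar x=x_0+A^{-1}g_0,\qquad y=x_0+g_0 .$$

Choose unit vectors $u_0,\dots,u_N$ on a great circle such that

$$x_0-\bar x=r_0u_0\ \ (r_0>0),\qquad \bar x-y=\|\bar x-y\|\,u_N,\qquad \|u_{i+1}-u_i\|\le4/N .$$

*Step 2.* For $i=0,\dots,N-1$, move to $x_{i+1}=\bar x+r_{i+1}u_{i+1}$, where $r_{i+1}$ is the largest positive number for which $s_i=x_{i+1}-x_i$ is certified. The cycle fails if there is none.

*Step 3.* With $g_i=\nabla l(x_i)$, move to $\bar x$ if

$$(6.1)\qquad \sum_{i<N}g_i^Ts_i\le\|g_0\|^2/2 .$$

Otherwise the cycle fails.

Only scores are used. In the theorem, $(\pi_k)$ lists all the points visited.

**THEOREM 6.1.** *Let $p\ge2$, and let $l$ be concave and of Type I\*.*

(a) Monotonicity: $l(\pi_{k+1})\ge l(\pi_k)$ *for all $k$.*

(b) Guaranteed convergence: *if $l$ is bounded above, the scores at the starts of the cycles tend to zero.*

(c) Rate of convergence: *if $l$ has a regular maximum $\hat\pi$, then $\pi_k\to\hat\pi$, and there is an integer $m$, depending on $l$ and the starting value, such that $\|e_{k+m}\|/\|e_k\|\to0$. If the Hessian is Lipschitz near $\hat\pi$, then $\|e_{k+m}\|=O(\|e_k\|^2)$.*

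**PROOF.** Every move except that of Step 3 is certified. Concavity, (6.1) and (2.1) give

$$l(x_N)\le l(x_0)+\sum_{i<N}g_i^Ts_i\le l(x_0)+\|g_0\|^2/2\le l(y).$$

The point $\bar x$ lies on the segment from $x_N$ to $y$, so $l(\bar x)\ge l(x_N)$. This proves (a). The LB step in each cycle gives (b).

In (c), $\hat\pi$ is the only stationary point and the level sets are bounded. Hence (a) and (b) imply $\pi_k\to\hat\pi$. By (a) and (2.2), for large $k$,

$$(6.2)\qquad \|e_{k'}\|^2\le2\|e_k\|^2/\lambda\quad\text{for all }k'\ge k .$$

Lemma 4.2 gives $A\to J$, so $\|\bar x-\hat\pi\|=o(r_0)$. In late cycles, uniformly in $i$ and $N$, we therefore have

$$(6.3)\qquad r_i^2\le4r_0^2/\lambda,\qquad g_i=-r_iJu_i+o(r_0).$$

Put $M=8/\lambda$ and $N_0=256(M+2)^2/\lambda^3$. We show that all sufficiently late cycles with $N\ge N_0$ succeed. Let $\delta=4/N$, so that $(M+2)^2\delta\le1$ and $M\delta\le1/2$.

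Suppose inductively that $r_i\ge(1-M\delta)^ir_0$, which is at least $\exp(-8M)\,r_0$. In late cycles (6.3) then gives

$$g_i^Tu_i\le-\lambda r_i/2,\qquad \|g_i\|\le2r_i .$$

For $|\sigma|\le M\delta$, the step to $\bar x+(1+\sigma)r_iu_{i+1}$ is

$$s=r_i[\sigma u_i+(1+\sigma)(u_{i+1}-u_i)],$$

and it satisfies

$$\|s\|\le(M+2)\delta r_i,\qquad |g_i^Ts-\sigma r_i\,g_i^Tu_i|\le3\delta r_i^2 .$$

At $\sigma=M\delta$ we get $g_i^Ts\le-\delta r_i^2$, so $Q_{x_i}(s)<0$. At $\sigma=-M\delta$ we get $g_i^Ts\ge\delta r_i^2\ge\|s\|^2$, so $Q_{x_i}(s)>0$. Since $Q_{x_i}(s)$ is concave in $\sigma$, the number $r_{i+1}$ exists and $|r_{i+1}-r_i|\le M\delta r_i$. This completes the induction.

Moreover $Q_{x_i}(s_i)=0$, that is, $g_i^Ts_i=\|s_i\|^2/2$. By (6.3),

$$\sum_{i<N}g_i^Ts_i\le\frac{32(M+2)^2r_0^2}{\lambda N}\le\frac{\lambda^2r_0^2}{8}\le\frac{\|g_0\|^2}{2}.$$

So (6.1) holds and the cycle succeeds.

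Each failure doubles $N$, so there are only finitely many failures. All late cycles thus have the same length $N+p+2$ and end at $\bar x$. If such a cycle starts with error $e$, Lemma 4.2 and (6.2) show that it ends with error $o(\|e\|)$, and $O(\|e\|^2)$ in the Lipschitz case. Any $m=2(N+p+2)$ consecutive late steps contain a full cycle, and (6.2) finishes the proof. □

Theorem 6.1 covers logistic and Cox regression with two or more parameters and a regular maximum, for any valid $B$. The integer $m$ given by the proof is large, and we have not tried to reduce it.

### 6.2 *The scalar case*

The condition $p\ge2$ cannot be dropped. Take $l(\pi)=-\lambda\pi^2/2$ with $\lambda<1/2$, and suppose $\pi_1\le\dots\le\pi_k<0$. A step to the left lowers $l$. Bending the second derivative continuously down to $-1$ just to the right of $\pi_k$ preserves concavity, (1.1) and all the information gathered so far. If the bend is sharp enough, any given step longer than $2g_k$ lowers the modified function.

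Hence every algorithm safe for concave Type I\* likelihoods has $\pi_k\le\pi_{k+1}\le(1-2\lambda)\pi_k$ in this example, and its convergence is at best linear.
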